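# Precision or Numbers: Sharp Thresholds for Algorithmic Collective Action with Gaussian Noise and Informed Rivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective that edits its data to steer a classifier must contend with its members' mistakes and with groups that want a different outcome. Experiments suggest that precision can matter more than size, but existing guarantees depend on the overlap between strategies fixed in advance. We optimize over strategies and let rivals read the collective's plan before responding.

In our model, members make edits of Euclidean length at most $b$ and incur isotropic Gaussian noise of standard deviation $\sigma$, in both training and testing. The firm learns the Bayes classifier of the population. We take the worst case over data distributions and let $b/\sigma\to\infty$, in dimension much larger than $(b/\sigma)^2$. Without rivals, the critical mass is $\exp(-(\tfrac12+o(1))b^2/\sigma^2)$. We prove that finitely many rivals of fixed positive size leave this exponent unchanged **if and only if** each has budget $b'$ and noise $\sigma'$ with
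$$\sigma'/\sigma\ \ge\ 1+\sqrt{2b'/b}.$$
For equal budgets the threshold is $1+\sqrt2$. The critical mass remains exponentially small unless some rival has both at least as much budget and at most as much noise. In that case, no collective smaller than that rival can guarantee any success. For equal budgets, we determine the exponent between the two thresholds within a factor $27/16$.

## 1 Introduction

Drivers, fans and reviewers coordinate the data they give to platforms in order to change what those platforms learn. An organizer of such a campaign can recruit more people, or help the existing members follow instructions more exactly. Instructions sent to many people rarely stay private, so the organizer should also expect opponents to read them.

Ostrom's work on shared resources shows how much a group's effectiveness depends on its organization [17]. For learning systems, Hardt et al. [10] showed that a small collective can plant a signal that is rare in everyone else's data. Karan, Kalle, Vincent and Sundaram [11] extended this guarantee to noisy members and to other collectives. In their experiments, a small, accurate group sometimes did better than a larger, noisier one. They raised the question of how size trades against coordination.

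Their bounds do not determine this trade-off. The bounds take the overlap between groups as given, whereas an opponent will try to make it large. They also give only sufficient conditions, so they cannot show that a collective is too small or too noisy for every strategy.

We study the trade-off for additive noise, one of the forms proposed in [11]. All results concern the Gaussian, population-level model of Section 3. Exponents refer to its high-dimensional limit and to the worst-case data distribution. We make three contributions.

**A sharp threshold for ignoring rivals:** We find exactly which informed rivals change the exponent of the critical mass. With equal budgets, a rival with at least $1+\sqrt2$ times the collective's noise has no effect on it, even if that rival makes up 99% of the population. No smaller constant has this property. We also find exactly when the critical mass stops being exponentially small.

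**An exchange rate between size and noise:** For equal budgets, we bound the exponent within a factor $27/16$ at every intermediate noise ratio. We determine it exactly against a rival with a smaller budget and no more noise. The guarantees hold for every data distribution and assume nothing about signal rarity or overlap.

**Imitation inequalities:** We prove dimension-free lower bounds on how often a noisier group can reach the region where a collective's data lands. They apply to every strategy, and they show that the threshold is sharp.

Section 3 sets up the model, Section 4 states the results, and Section 5 discusses their meaning for organizers. The proofs are in the appendices.

## 2 Related Work

Following [10], collective action has been studied with finite samples [9] and under differentially private training [18]. Interactions between two collectives were examined empirically in [12]. The closest results are the overlap bounds of [11] and Battiloro et al. [1], and the statistical bounds of [2]. These give lower bounds on success for specified strategies. Without information about rivals, [2] charges their entire mass against each planted feature, which gives no guarantee to a collective smaller than its rivals.

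Our plan adapts dirty-paper coding [7] and quantization watermarking [3], which work for arbitrary host data [8]. See [6] for watermark detection exponents. The rival-free exponent $b^2/(2\sigma^2)$ is the low-power limit of Costa's capacity, and we claim no novelty for that value. The obstruction caused by a rival who can reproduce the collective's distribution is the simulatability condition from keyless authentication [16, 19]. Our contribution concerns rivals who know the plan but cannot reproduce its distribution.

The impossibility proofs use Marton's device of conditioning on an event and tracking relative entropy [15]. Their simplest case is the Gaussian shift estimate familiar from randomized smoothing [5]. One argument differentiates along a Schrödinger bridge [4, 13]. The Li–Yau inequality [14] also compares heat flow at different times, but it loses a factor exponential in the dimension.

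## 3 Problem Formulation

We first describe one collective and then add rivals. Appendix A collects the notation.

### 3.1 Collective Action with One Noisy Group

Features lie in $\mathbb R^d$, and there are finitely many labels, at least two. The base distribution $\mathcal P_0$ on features and labels is arbitrary. For $B\subseteq\mathbb R^d$, we write $\mathcal P_0(B)$ for the probability that the feature lies in $B$.

The collective has size $\alpha_1$, edit budget $b_1>0$, noise level $\sigma_1>0$ and target label $y^*$. A *strategy* assigns to each feature $x$ a possibly random edit $a$ with $|a|\le b_1$. A member draws $x$ from $\mathcal P_0$, chooses $a$, and submits
$$(x+a+\sigma_1N,\ y^*),\qquad N\sim\mathcal N(0,I_d),$$
where $N$ is independent of $(x,a)$. Let $\mathcal P_1$ be the resulting distribution. The success rate against a classifier $f$ is
$$S=\Pr_{z\sim\mathcal P_1}[f(z)=y^*].$$

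Members are thus as noisy when they use the model as when they supply its data. This differs from [11], which tests on the noiseless signal. Section 5.4 explains the choice.

### 3.2 Collective Action with Informed Rivals

Groups $j=2,\dots,n$ are rivals, with positive sizes $\alpha_j$, budgets $b_j$ and noise levels $\sigma_j$. They act as above but may submit any labels. The firm sees
$$\mathcal P=\sum_{j=0}^n\alpha_j\mathcal P_j,\qquad \alpha_0=1-\sum_{j\ge1}\alpha_j>0.$$
A classifier is *$\eta$-suboptimal* if its misclassification risk under $\mathcal P$ is within $\eta$ of the minimum. Bayes classifiers have $\eta=0$.

The order of play is as follows.

1. The distribution $\mathcal P_0$ is fixed.
2. Without knowing $\mathcal P_0$, the collective draws a strategy from a distribution, called its *plan*, and publishes the strategy drawn.
3. Knowing this strategy and $\mathcal P_0$, the rivals jointly choose their strategies.
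4. The firm trains its classifier.

All choices are measurable. Let $S^*(\alpha_1)$ be the supremum over plans of the worst-case expected success. The worst case is over $\mathcal P_0$, the rivals' responses and the Bayes classifier. For $s\in(0,1)$, the *critical mass* is
$$\alpha^*=\inf\{\alpha_1:S^*(\alpha_1)\ge s\},\qquad \inf\emptyset=1.$$

Define
$$\mu=b_1/\sigma_1,\qquad \beta_j=b_j/b_1,\qquad r_j=\sigma_j^2/\sigma_1^2.$$

**Limiting regime.** We let $\mu\to\infty$ and $d/\mu^2\to\infty$. We keep $s$, $n$ and $(\alpha_j,\beta_j,r_j)_{j\ge2}$ fixed, with $\sum_{j\ge2}\alpha_j<1$. Set
$$\theta_-=\liminf\frac{\log(1/\alpha^*)}{\mu^2},\qquad
\theta_+=\limsup\frac{\log(1/\alpha^*)}{\mu^2}.$$
A larger exponent means that fewer members suffice.

## 4 Informed Rivals and Success of Collective Action

Our main result locates two boundaries. It is proved in Appendix D.

**Theorem 1 (Sharp thresholds).** *In the limiting regime of Section 3.2, the following hold.*

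*(a) If every rival satisfies*
$$\frac{\sigma_j}{\sigma_1}\ge1+\sqrt{\frac{2b_j}{b_1}},\tag{1}$$
*then $\theta_-=\theta_+=\frac12$. This includes the case of no rivals.*

*(b) If some rival violates (1), then $\theta_+<\frac12$.*

*(c) If no rival has both $\sigma_j\le\sigma_1$ and $b_j\ge b_1$, then $\theta_->0$.*

*(d) If rival $j$ has $\sigma_j\le\sigma_1$ and $b_j\ge b_1$, then $S^*(\alpha_1)=0$ for every $\alpha_1<\alpha_j$. This part holds for all $\mu$ and $d$.*

Neither boundary depends on the rivals' sizes. Between the boundaries, we have the following rates, also proved in Appendix D.

**Theorem 2 (Exchange rates).** *In the same regime, the following hold.*

*(a) Suppose all budgets are equal and $r=\min_{j\ge2}r_j$ lies in $(1,3+2\sqrt2]$. Then*
$$\theta_-\ge\frac{8r(r-1)^2}{(r+1)^4}.$$
*If also $r<5$, then*
$$\theta_+\le\frac{27(r-1)^2}{4(r+1)^3}.$$

*(b) Suppose $\beta=\max_{j\ge2}\beta_j<1$, and some rival attaining this maximum has $r_j\le1$. Then $\theta_-=\theta_+=(1-\beta)^2/2$.*

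The two bounds in (a) have ratio $27(r+1)/(32r)\le27/16$. For $5\le r\le3+2\sqrt2$, the lower bound is within 2% of the upper bound $\frac12$.

The guarantees come from the *meeting-point plan*. The organizer scatters points at random in a subset of the coordinates, and each member steps toward the nearest one. A parameter $c$ controls their spacing. Appendix B gives the construction and proves the next theorem.

**Theorem 3 (Guarantee for every distribution).** *Fix $c\in(0,2)$ and put*
$$\psi_j(c)=\max_{0\le v\le c}\Big[v\Big(1-\beta_j+\frac{c(r_j-1)}2\Big)-\frac{r_jv^2}2\Big],$$
$$\theta(c)=\min\Big\{c-\frac{c^2}2,\ \min_{j\ge2}\psi_j(c)\Big\}.$$
*In the limiting regime, there is a plan such that for every $\mathcal P_0$, all rival responses and every $\eta$-suboptimal classifier,*
$$\mathbb E S\ge1-o(1)-\frac{e^{-(\theta(c)-o(1))\mu^2}+\eta}{\alpha_1}.$$
*The $o(1)$ terms are uniform in these choices and in $\alpha_1$. In particular, $\theta_-\ge\theta(c)$.*

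To see where (1) comes from, take $c=1$. A passive user comes as close to a meeting point as a typical member with probability about $e^{-\mu^2/2}$, a deviation of $\mu$ standard deviations. A rival can step toward a meeting point, but in high dimension noise pushes it outward by an amount proportional to its variance. It falls short by
$$\frac{(1+r_j)/2-\beta_j}{\sqrt{r_j}}\,\mu$$
standard deviations. For $r_j>1$, this is at least $\mu$ exactly when (1) holds.

The harder task is to show that no other plan has a better threshold. The next theorem, proved in Appendix C, does this. Let $\mathbb T=(\mathbb R/L\mathbb Z)^d$, with uniform probability measure $m$.

**Theorem 4 (Imitation inequalities).** *Let $X\sim m$. Let $A\in\mathbb R^d$ be any random vector, possibly dependent on $X$, with $|A|\le\mu$. With an independent standard Gaussian $N$, put*
$$Z_{\lambda,r}=X+\lambda A+\sqrt r\,N\in\mathbb T.$$
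*Suppose a Borel set $B$ satisfies $\Pr[Z_{1,1}\in B]\ge e^{-\ell}$. Write*
$$H=-\log m(B),\qquad K(\lambda,r)=-\log\Pr[Z_{\lambda,r}\in B].$$
*Then, with constants $C_r$ depending only on $r$:*

*(a) For $0\le\lambda\le1$,*
$$K(\lambda,1)\le\tfrac12\big((1-\lambda)\mu+\sqrt{2\ell}\big)^2.$$
*In particular, $H\le\frac12(\mu+\sqrt{2\ell})^2$.*

*(b) For $r>1$ and real $\lambda$, with $\Delta=\frac12(\mu+2\sqrt\ell)^2-H$,*
$$\sqrt{2K(\lambda,r)}\le\frac{|(1+r)/2-\lambda|}{\sqrt r}\,\mu+C_r\sqrt\Delta.$$

*(c) For $1<r<5$,*
$$\min\{H,K(1,r)\}\le\frac{27(r-1)^2}{4(r+1)^3}\mu^2+C_r(\mu\sqrt\ell+\ell).$$

The quantity $\Delta$ measures how far a strategy is from optimally avoiding passive users. Part (b) says that every nearly optimal strategy can be imitated at essentially the cost computed above for meeting points.

## 5 Discussion

### 5.1 Analysis of Multiple Collectives

Both boundaries in Theorem 1 are tested one rival at a time. A fixed number of rivals that individually leave the exponent at $\frac12$ cannot lower it by choosing their strategies jointly.

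Groups that do not react to one another can coexist in large numbers. Suppose collectives with the same budget and noise draw independent meeting points with $c=1$. Conditional on the other groups' strategies, Lemmas 1 and 2 treat those groups as passive users. For fixed $\gamma>0$, every collective of size at least $e^{-(1/2-\gamma)\mu^2}$ then has expected success $1-o(1)$ against a Bayes classifier, whatever the other targets are.

### 5.2 The Trade-off Between Size and Noise

With equal budgets, the theorems give the following bounds, rounded outward.

| Rival's variance ratio $r$ | Lower bound on $\theta_-$ | Upper bound on $\theta_+$ |
|---|---|---|
| $\le1$ | 0 | 0 |
| 2 | 0.197 | 0.250 |
| 3 | 0.375 | 0.422 |
| 4 | 0.460 | 0.486 |
| $\ge3+2\sqrt2$ | 0.5 | 0.5 |

Any fixed advantage in precision therefore offsets a disadvantage in size that is exponential in $\mu^2$. For a rival, budget is a costly substitute for precision. At five times the collective's standard deviation, it needs more than eight times the budget to change the exponent.

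Label mistakes are much cheaper. If members independently submit a wrong label with probability $p<\frac12$, the proof of Lemma 1 gives Theorem 3 with $(1-2p)\alpha_1$ in the denominator.

### 5.3 Broader Impacts

In this model, a small community can organize openly and still influence a classifier against larger opponents. The same holds for a small group that uses automation to act more precisely than ordinary users. Influence over a model need not indicate broad support.

### 5.4 Limitations and Future Work

We do not determine the exact exponent when a rival is noisier than the collective but violates (1). The impossibility results are worst-case statements, and particular distributions can be easier. We assume isotropic Gaussian noise and edits chosen before the noise is seen. Theorem 3 needs excess risk small compared with $\alpha_1$, and we do not bound the data or model size required to reach that accuracy.

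Testing on noisy submissions is essential for a distribution-free guarantee in our regime. Let $\mathcal P_0$ put mass $1-\gamma$ at the origin and spread mass $\gamma$ uniformly on the ball of radius $2b_1$, always with one label $y_0\ne y^*$. This ball has volume at most $(8\pi eb_1^2/d)^{d/2}$, while the collective's density is at most $(2\pi\sigma_1^2)^{-d/2}$. With no rivals and fixed $\alpha_0,\gamma>0$, a Bayes classifier eventually predicts $y_0$ on the whole ball. Success on noiseless signals is then at most $\gamma$.

## 6 Conclusion

For Gaussian coordination noise in high dimension, we found exactly when informed rivals change the exponent of the worst-case critical mass, and exactly when they reduce it to zero. Both conditions depend only on relative noise and edit budgets. Finding the corresponding boundaries for discrete text edits and for specific learning algorithms remains open.

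## References

[1] C. Battiloro, P. Greiner, B. Nestor, O. Amezgar, F. Dominici. Algorithmic collective action with multiple collectives. arXiv:2508.19149, 2025.

[2] C. Battiloro, P. Greiner, D. Rancati, B. Nestor, O. Amezgar, F. Dominici. A statistical framework for algorithmic collective action with multiple collectives. arXiv:2605.06749, 2026.

[3] B. Chen, G. Wornell. Quantization index modulation: a class of provably good methods for digital watermarking and information embedding. *IEEE Trans. Inf. Theory*, 2001.

[4] Y. Chen, T. Georgiou, M. Pavon. On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint. *J. Optim. Theory Appl.*, 2016.

[5] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[6] P. Comesaña, N. Merhav, M. Barni. Asymptotically optimum universal one-bit watermarking for Gaussian covertexts and Gaussian attacks. arXiv:0803.3880, 2008.

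[7] M. Costa. Writing on dirty paper. *IEEE Trans. Inf. Theory*, 1983.

[8] U. Erez, S. Shamai, R. Zamir. Capacity and lattice strategies for canceling known interference. *IEEE Trans. Inf. Theory*, 2005.

[9] E. Gauthier, F. Bach, M. I. Jordan. Statistical collusion by collectives on learning platforms. *ICML*, 2025.

[10] M. Hardt, E. Mazumdar, C. Mendler-Dünner, T. Zrnic. Algorithmic collective action in machine learning. *ICML*, 2023.

[11] A. Karan, P. Kalle, N. Vincent, H. Sundaram. Sync or sink: bounds on algorithmic collective action with noise and multiple groups. arXiv:2510.18933, 2025.

[12] A. Karan, N. Vincent, K. Karahalios, H. Sundaram. Algorithmic collective action with two collectives. *FAccT*, 2025.

[13] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.

[14] P. Li, S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 1986.

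[15] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

[16] U. Maurer, S. Wolf. Secret-key agreement over unauthenticated public channels II: the simulatability condition. *IEEE Trans. Inf. Theory*, 2003.

[17] E. Ostrom. *Governing the Commons*. Cambridge University Press, 1990.

[18] R. Solanki, M. Bhange, U. Aïvodji, E. Creager. Crowding out the noise: algorithmic collective action under differential privacy. arXiv:2505.05707, 2025.

[19] W. Tu, L. Lai. Keyless authentication and authenticated capacity. *IEEE Trans. Inf. Theory*, 2018.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $\alpha_j,b_j,\sigma_j$ | Size, edit budget and noise level of group $j$ |
| $\mu$ | The collective's edit-to-noise ratio $b_1/\sigma_1$ |
| $\beta_j,r_j$ | Budget and variance relative to the collective |
| $S,S^*,\alpha^*$ | Success, guaranteed success and critical mass |
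| $\theta_-,\theta_+$ | Lower and upper critical-mass exponents |
| $D(Q\Vert P)$ | Relative entropy, in nats |
| $\lVert U\rVert$ | $(\mathbb E\lvert U\rvert^2)^{1/2}$ for a random vector $U$ |

In all proofs we rescale so that $\sigma_1=1$ and $b_1=\mu$.

## B Proof of Theorem 3

It suffices to find a region that the collective reaches and the other groups rarely do.

**Lemma 1.** *For every Borel set $B$ and every $\eta$-suboptimal classifier,*
$$1-S\le\mathcal P_1(B^c)+\frac{\eta+\sum_{j\ne1}\alpha_j\mathcal P_j(B)}{\alpha_1}.$$

*Proof.* Change $f$ to predict $y^*$ on $B$. The collective's contribution to the risk falls by $\alpha_1\mathcal P_1(B\cap\{f\ne y^*\})$. The other contributions rise by at most $\sum_{j\ne1}\alpha_j\mathcal P_j(B)$. The net improvement is at most $\eta$. ∎

**The plan.** Choose $k\le d$, $R\ge\mu$ and $\rho>0$. Only the first $k$ coordinates are used, and all distances in this appendix refer to them. Let $\mathcal C$ be a homogeneous Poisson process in $\mathbb R^k$ with an average of $\mu$ points in a ball of radius $R$.

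A member within distance $R$ of $\mathcal C$ moves a distance $\mu$ toward the nearest point, stopping if it arrives. Other members make no edit. Put
$$B=\{z:\operatorname{dist}(z,\mathcal C)\le\rho\},\qquad \xi=\mu(\rho/R)^k.$$

**Lemma 2.** *The following hold for every fixed $x$.*

*(a) $\Pr[x\in B]\le\xi$.*

*(b) If $\rho^2=(R-\mu)^2+k+w$ with $w>0$, a member starting at $x$ misses $B$ with probability at most*
$$e^{-\mu}+\frac{4(R-\mu)^2+2k}{w^2}.$$

*(c) Fix $b,r>0$. Let $q(t)=\Pr[|t_+e_1+\sqrt rN|\le\rho]$ in $\mathbb R^k$, where $t_+=\max(t,0)$. Let $U$ be uniform in the centered ball of radius $R$. Then*
$$\begin{aligned}
\mathbb E\sup_{|a|\le b}\Pr[x+a+\sqrt rN\in B\mid\mathcal C]
\le{}&2\xi+\mu\,\mathbb E q(|U|-b)\\
&+k\log(1+2be^{\mu^2})\,q(R-b)+e^{-\mu^2}/\sqrt r.
\end{aligned}$$

*Proof.* For (a), the expected number of meeting points within distance $\rho$ of $x$ is $\xi$.

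For (b), there is a meeting point within distance $R$ except with probability $e^{-\mu}$. After the edit and the noise, the squared distance to the chosen point has conditional mean at most $(R-\mu)^2+k$ and variance at most $4(R-\mu)^2+2k$. Apply Chebyshev's inequality.

For (c), note that $q$ is positive and nonincreasing. Call a meeting point *near* if it is within distance $R$ of $x$, and *far* otherwise. For every edit, the near points contribute at most $\sum_{z\text{ near}}q(|x-z|-b)$. This sum has expectation $\mu\mathbb Eq(|U|-b)$.

Let $F(a)$ be the conditional probability of landing within distance $\rho$ of a far point. Then
$$F(a)\le W_a:=\sum_{z\text{ far}}q(|x+a-z|).$$
Every summand is at most $q_*=q(R-b)$. Also $\mathbb EW_a\le\xi$, because $\int q(|y|)\,dy$ is the volume of a ball of radius $\rho$. The exponential formula for Poisson processes and the inequality $e^t-1\le2t$ on $[0,1]$ give
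$$\mathbb Ee^{W_a/q_*}\le e^{2\xi/q_*}.$$
Take an $e^{-\mu^2}$-net $\mathcal A$ inside the edit ball, with $|\mathcal A|\le(1+2be^{\mu^2})^k$. By Jensen's inequality,
$$\mathbb E\max_{a\in\mathcal A}W_a
\le q_*\log\sum_{a\in\mathcal A}\mathbb Ee^{W_a/q_*}
\le2\xi+q_*\log|\mathcal A|.$$
Finally, $F$ is $r^{-1/2}$-Lipschitz, by the total variation bound for shifted Gaussians. Passing from the net to all edits adds at most $e^{-\mu^2}/\sqrt r$. ∎

**Proof of Theorem 3.** Take
$$k=\min\{d,\lceil\mu^4\rceil\},\qquad R=\frac{k}{c\mu},\qquad
\rho^2=(R-\mu)^2+k+R\sqrt\mu.$$
Then $R/\mu\to\infty$ and $k/R^2\to0$. By Lemma 2(b), $\mathbb E\mathcal P_1(B^c)=o(1)$. Moreover,
$$\rho^2=R^2-2R\mu\big(1-c/2+o(1)\big),\tag{2}$$
so
$$\xi\le\mu\exp\Big(\frac k2\Big(\frac{\rho^2}{R^2}-1\Big)\Big)=e^{-(c-c^2/2+o(1))\mu^2}.$$

Consider a rival with parameters $(\beta,r)$. Fix $0\le v<c$ and put $\gamma=v\mu/R$. For $u\ge0$, let $t=(R-\beta\mu-u)_+$. Exponential Markov inequality and the Gaussian integral give
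$$\begin{aligned}
\log q(t)
&\le\frac{\gamma\rho^2}2-\frac{\gamma t^2}{2(1+\gamma r)}-\frac k2\log(1+\gamma r)\\
&\le\frac{\gamma(\rho^2-t^2)}2+\frac{\gamma^2rR^2}2-\frac{k\gamma r}2+\frac{k\gamma^2r^2}4.
\end{aligned}$$
Use (2), $t^2\ge R^2-2R(\beta\mu+u)$, $k\gamma=cv\mu^2$ and $k\gamma^2=o(\mu^2)$. Uniformly in $u\ge0$,
$$\log q(R-\beta\mu-u)\le v\mu u-\mu^2\Big[v\Big(1-\beta+\frac{c(r-1)}2\Big)-\frac{rv^2}2\Big]+o(\mu^2).$$

For $0\le u\le R$ we have $\Pr[R-|U|>u]=(1-u/R)^k\le e^{-c\mu u}$. Hence
$$\mathbb Ee^{v\mu(R-|U|)}\le\frac c{c-v}.$$
The remaining prefactors in Lemma 2(c) are polynomial in $\mu$. Taking $v$ arbitrarily close to a maximizer in $\psi_j(c)$ bounds the right side of that lemma by $e^{-(\theta(c)-o(1))\mu^2}$.

These estimates hold for every $x$, and $\mathcal P_0$ is fixed before $\mathcal C$ is drawn. Integrating over $x$ gives
$$\mathbb E\mathcal P_j(B)\le e^{-(\theta(c)-o(1))\mu^2}\qquad(j\ne1)$$
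for all rival responses. Lemma 1 completes the proof. ∎

## C Proof of Theorem 4

We use the chain rule, convexity and data processing for relative entropy. In particular,
$$Q(E)=1\quad\Longrightarrow\quad-\log M(E)\le D(Q\Vert M).\tag{3}$$
We also need a standard estimate for changing a Gaussian mean.

**Lemma 3.** *Let $Q$ be a law of $(V,G)$. Fix a law for $V$ and a variance $t>0$. For a bounded function $u$, let $M_u$ draw $V$ from the fixed law and then draw $G\sim\mathcal N(u(V),tI)$. If $D(Q\Vert M_u)<\infty$, then, with norms under $Q$,*
$$\|\mathbb E_Q[G\mid V]-u\|^2\le2tD(Q\Vert M_u),\tag{4}$$
$$\sqrt{2D(Q\Vert M_{u'})}\le\sqrt{2D(Q\Vert M_u)}+\frac{\|u-u'\|}{\sqrt t}.\tag{5}$$

*Proof.* Condition on $V$ and test the variational formula for relative entropy with linear functions. Optimizing and averaging gives (4). Expanding the Gaussian densities gives
$$D(Q\Vert M_{u'})=D(Q\Vert M_u)+\frac{\mathbb E_Q\langle G-u,u-u'\rangle}{t}+\frac{\|u-u'\|^2}{2t}.$$
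Now (4) and Cauchy–Schwarz give (5). ∎

### C.1 Equal noise: part (a)

Let $P$ be the original law, and let $Q$ be $P$ conditioned on $Z_{1,1}\in B$. Then $D(Q\Vert P)\le\ell$. Apply (5) with $V=(X,A)$ and $G=A+N$, changing the mean from $A$ to $\lambda A$. Since $X+G\in B$ under $Q$, (3) gives the bound on $K(\lambda,1)$. The variable $Z_{0,1}$ is uniform, so $H=K(0,1)$. ∎

### C.2 Nearly optimal strategies: part (b)

We build a path that ends in $B$ by repeatedly undoing and redoing the last part of a member's displacement. Each repetition adds noise. We show that the backward steps have almost no drift, and that the forward steps all have almost the same drift.

Part (a) implies $\Delta\ge\ell$. Choose an integer $J$, depending only on $r$, such that $\delta=(r-1)/(2J)\in(0,1)$. Using independent standard Gaussians, write $Z=Z_{1,1}=Y+G$, where
$$Y=X+(1-\delta)A+\sqrt{1-\delta}\,N',\qquad G=\delta A+\sqrt\delta\,N''.$$
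Positions lie in $\mathbb T$ and increments lie in $\mathbb R^d$. Again let $Q$ be the law conditioned on $Z\in B$.

**Step 1: backward steps are nearly centered Gaussians.** The chain rule gives
$$\mathbb E_QD\big(Q_{G\mid Y,A}\Vert\mathcal N(\delta A,\delta I)\big)\le\ell.\tag{6}$$
Apply (5) to each of the two increments, changing its mean to zero. For the first increment, also use data processing. We obtain
$$D(Q_Y\Vert m)\le\tfrac12\big(\sqrt{1-\delta}\,\mu+\sqrt{2\ell}\big)^2,$$
$$\mathbb E_QD\big(Q_{G\mid Y,A}\Vert\mathcal N(0,\delta I)\big)\le\tfrac12\big(\sqrt\delta\,\mu+\sqrt{2\ell}\big)^2.$$

Let $M$ draw $Y\sim m$, then $A\sim Q_{A\mid Y}$, and independently $G\sim\mathcal N(0,\delta I)$. Adding the two bounds and using $\sqrt\delta+\sqrt{1-\delta}\le\sqrt2$ gives
$$D(Q_{Y,A,G}\Vert M)\le\tfrac12(\mu+2\sqrt\ell)^2.$$
Under $M$, the point $Z=Y+G$ is uniform and independent of $G$. By (3), $D(Q_Z\Vert m)\ge H$. Applying the chain rule with $Z$ first therefore yields
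$$\mathbb E_QD(Q_{G,A\mid Z}\Vert M_{G,A\mid Z})\le\Delta.\tag{7}$$
Here $M_{G,A\mid Z}$ draws $G\sim\mathcal N(0,\delta I)$ and then $A\sim Q_{A\mid Y=Z-G}$.

**Step 2: the endpoint nearly determines the edit.** Draw $Z\sim Q_Z$. Given $Z$, draw $(Y,A,G)$ and $(Y',A',G')$ independently from $Q(\cdot\mid Z)$. We claim that
$$\|A-A'\|\le\sqrt{32\Delta/\delta}.\tag{8}$$

Compare the law of $(Y,A,G,G',A')$ with the following reference law. Draw $(Y,A)$ from $Q$. Then independently draw $G\sim\mathcal N(\delta A,\delta I)$ and $G'\sim\mathcal N(0,\delta I)$. Finally draw $A'$ from the kernel $Q_{A\mid Y}$ evaluated at $Y+G-G'$. By (6) and (7), the relative entropy is at most $\ell+\Delta\le2\Delta$.

Under the reference law, $G+G'$ and $G-G'$ are independent given $(Y,A)$, because the two variances are equal. So, given
$$V=(Y,A,G-G',A'),$$
the sum $G+G'$ has reference law $\mathcal N(\delta A,2\delta I)$. Inequality (4) gives, under the true law,
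$$\|\mathbb E[G+G'\mid V]-\delta A\|\le\sqrt{8\delta\Delta}.$$

Since $Y'=Y+G-G'$, exchanging the two copies leaves the $\sigma$-field generated by $V$ unchanged. It also preserves $G+G'$ and the true joint law. The same inequality therefore holds with $A'$ in place of $A$. The triangle inequality proves (8).

**Step 3: the path.** Draw $(X,A_0,T_0)$ from $Q$, where $A_0$ is the edit and $T_0$ is the total displacement. Set $Z_0=X+T_0$. For $i=1,\dots,J$, do the following.

- Draw $(Y_i,A_i,G_i')$ from $Q(\cdot\mid Z=Z_{i-1})$. Thus $Y_i=Z_{i-1}-G_i'$.
- Draw $G_i$ from $Q_{G\mid Y=Y_i,A=A_i}$, and set $Z_i=Y_i+G_i$.

Both operations preserve $Q_{Y,A,G}$, so $Z_J\in B$ almost surely. Each pair $(A_{i-1},A_i)$ has the law considered in Step 2. Hence
$$\|A_i-A_0\|\le J\sqrt{32\Delta/\delta}.$$

Compare $(X,A_0,T_0,G_1',G_1,\dots,G_J',G_J)$ with a reference law in which $(X,A_0)\sim P_{X,A}$ and, conditionally on this pair, the increments are independent with
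$$T_0\sim\mathcal N(A_0,I),\qquad G_i'\sim\mathcal N(0,\delta I),\qquad G_i\sim\mathcal N(\delta A_0,\delta I).$$
In the chain rule, $(X,A_0,T_0)$ contributes at most $\ell$. Each $G_i'$ contributes at most $\Delta$, by (7). For $G_i$, convexity allows us to condition additionally on $A_i$. By (5) and (6), its contribution is at most
$$\tfrac12\big(\sqrt{2\ell}+\sqrt\delta\,\|A_i-A_0\|\big)^2.$$
The total is at most a constant, depending only on $r$, times $\Delta$.

Put $T=T_0+\sum_i(G_i-G_i')$. Given $(X,A_0)$, its reference law is
$$\mathcal N\big((1+J\delta)A_0,(1+2J\delta)I\big)=\mathcal N\Big(\frac{1+r}2A_0,\ rI\Big).$$
Pass to $(X,A_0,T)$ by data processing, and use (5) to change this mean to $\lambda A_0$. Under the new reference law, $X+T$ is distributed as $Z_{\lambda,r}$. Under the true law, $X+T=Z_J\in B$. Inequality (3) proves part (b). ∎

### C.3 Comparing two heat flows: part (c)

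We prove the statement with $1_B$ replaced by a smooth function $0<\varphi\le1$. Thus
$$H=-\log\int\varphi\,dm,\qquad K=-\log\mathbb E\varphi(Z_{1,r}),\qquad \ell=-\log\mathbb E\varphi(Z_{1,1}).$$
The laws involved have bounded densities, so approximation in $L^1(m)$ then gives the result for $B$.

Put $t_0=(1+r)/6<1$, $a=1-t_0$ and $a'=r-t_0$. Let $p$ be the density of $X+A+\sqrt{t_0}N$ with respect to $m$. It is smooth and positive. Let $\mathsf T_t$ denote convolution with $\mathcal N(0,tI)$. For $\tau\in[0,1]$, define
$$u=\mathsf T_{a\tau}p,\qquad v=\mathsf T_{a(1-\tau)}\varphi,\qquad \pi_\tau=e^\ell uv,$$
and write $U=\nabla\log u$ and $V=\nabla\log v$. Each $\pi_\tau$ is a probability density, and
$$\nabla\pi=\pi(U+V),\qquad \partial_\tau\pi=\tfrac a2\operatorname{div}\big(\pi(U-V)\big).$$

Suppose $h>0$ solves $\partial_\tau h=\frac\kappa2\operatorname{div}\nabla h$, and put $W=\nabla\log h$. Then $\partial_\tau\log h=\frac\kappa2(\operatorname{div}W+|W|^2)$. Integration by parts gives
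$$\frac d{d\tau}\int\pi\log h
=\frac12\int\pi\Big(\kappa|W|^2-\big\langle W,(\kappa+a)U+(\kappa-a)V\big\rangle\Big).\tag{9}$$

Let $H_0=\int\pi_0\log p$. Apply (9) with $(h,\kappa)=(u,a)$ and $(v,-a)$ to get
$$E_U:=\frac a2\int_0^1\!\!\int\pi|U|^2=H_0-\int\pi_1\log\mathsf T_ap,$$
$$E_V:=\frac a2\int_0^1\!\!\int\pi|V|^2=\int\pi_1\log\varphi+\ell-D(\pi_0\Vert p)\le\ell.$$
Next take $h=\mathsf T_{a'\tau}p$ and $\kappa=a'$. Completing the square in $W$, integrating in $\tau$ and using the triangle inequality in $L^2$ gives
$$\int\pi_1\log\mathsf T_{a'}p\ge H_0-\frac{\big((a'+a)\sqrt{E_U}+(a'-a)\sqrt\ell\big)^2}{4aa'}.\tag{10}$$

To bound $H_0$, split the noise in $Z_{1,1}$ into independent parts of variances $t_0$ and $a$. Tilt the joint law by $e^\ell\varphi(Z_{1,1})$, which costs relative entropy at most $\ell$. Under the tilted law, the position after the edit and the first noise increment has density $\pi_0$. By (5) and data processing,
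$$H_0\le D(\pi_0\Vert m)\le\tfrac12\big(\mu/\sqrt{t_0}+\sqrt{2\ell}\big)^2.\tag{11}$$

Jensen's inequality gives $\log\int g\ge\int\pi_1\log(g/\pi_1)$ for positive $g$. With $g=\varphi$, this yields
$$0\le H\le\ell+H_0-E_U.\tag{12}$$
In particular, $E_U\le H_0+\ell$. With $g=\varphi\,\mathsf T_{a'}p$, inequalities (10) and (11) then yield
$$K\le\omega E_U+C_r(\mu\sqrt\ell+\ell),\qquad \omega=\frac{(a'-a)^2}{4aa'}.\tag{13}$$

Taking a weighted average of (12) and (13) cancels $E_U$:
$$\min\{H,K\}\le\frac{\omega H+K}{1+\omega}
\le\frac{(r-1)^2}{(1+r-2t_0)^2}\cdot\frac{\mu^2}{2t_0}+C_r(\mu\sqrt\ell+\ell),$$
after enlarging $C_r$. Substituting $t_0=(1+r)/6$ proves part (c). ∎

## D Proofs of Theorems 1 and 2

### D.1 Guarantees

**Theorem 1(a).** Condition (1) implies $r_j>1$ and $(1+r_j)/2-\beta_j\ge\sqrt{r_j}$. In Theorem 3, take $c=1$ and $v=1/\sqrt{r_j}$. Then $\psi_j(1)\ge\frac12$ for every rival, so $\theta_-\ge\frac12$.

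**Theorem 2(a).** Take $c=8r/(1+r)^2$ and $v=c(r_j-1)/(2r_j)$. Since $(t-1)^2/t$ increases for $t\ge1$,
$$\psi_j(c)\ge\frac{c^2(r-1)^2}{8r}=c-\frac{c^2}2=\frac{8r(r-1)^2}{(1+r)^4}.$$

**Theorem 2(b).** Take $c=v=1-\beta$. For every noise level,
$$\psi_j(c)\ge c(1-\beta_j)-c^2/2\ge c^2/2.\tag{14}$$
Also $c-c^2/2\ge c^2/2$. Thus $\theta_-\ge(1-\beta)^2/2$.

**Theorem 1(c).** Every rival with $r_j\le1$ has $\beta_j<1$. Choose $\lambda\in(0,1)$ larger than all these $\beta_j$. Run the plan of Theorem 3 with budget $\lambda\mu$ on the first $\lfloor d/2\rfloor$ coordinates. By (14) and the proof of that theorem, it gives a region $B_1$ that members reach with probability $1-o(1)$. Passive users and rivals with $r_j\le1$ reach it with probability $e^{-\Omega(\mu^2)}$.

For the remaining rivals, choose $r_0>1$ below all their $r_j$. On unused coordinates, run the meeting-point plan with budget $\mu'=(1-\lambda)\mu$ and parameters
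$$R=\mu',\qquad k=\lfloor\mu'^2/(4r_0)\rfloor,\qquad \rho^2=kr_0.$$
By Lemma 2(b), members reach its region $B_2$ with probability $1-o(1)$. Here $\xi\le\mu'2^{-k}$. For each remaining rival, the chi-square lower tail gives
$$q(t)\le q(0)=\Pr[r_j\chi_k^2\le kr_0]=e^{-\Omega(k)}.$$
By Lemma 2(c), these rivals reach $B_2$ with probability $e^{-\Omega(\mu^2)}$.

The combined edit has length at most $\mu$. Applying Lemma 1 to $B_1\cap B_2$ gives $\theta_->0$.

### D.2 Impossibility results

**Reduction to the torus.** Let the base features be uniform on $[0,L)^d$. Passive users and all rivals submit one label $y_0\ne y^*$. Fix the collective's published strategy, and let $A$ be its edit at the uniform point $X$. We select one rival $j$; all other rivals make no edits.

For any $0\le\lambda\le\beta_j$, rival $j$ can multiply the published edit by $\lambda$. Modulo $L$, its submission then has the law of $Z_{\lambda,r_j}$.

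If $r_j\le1$, it can also produce the law of $Z_{\lambda,1}$. A member at $x$ draws $W\sim\mathcal N(0,(1-r_j)I)$ and makes $\lambda$ times the edit prescribed at $x-W$ modulo $L$. The point $x-W$ is uniform and independent of $W$, so $W$ supplies the missing variance without using any budget.

Let $p_i$ be the feature density of group $i$. A Bayes classifier predicts $y^*$ exactly where $\alpha_1p_1>\sum_{i\ne1}\alpha_ip_i$. Let $B$ be the part of this region inside the cube. Integrating over $B$ gives
$$\alpha_0m(B)+\alpha_j\mathcal P_j(B)\le\alpha_1\mathcal P_1(B).$$

For fixed dimension, budgets and noise levels, the probability that a submission leaves the cube is at most some $\zeta_L\to0$, uniformly over strategies. Write $\overline{\mathcal P}_i$ for the feature law modulo $L$. Then
$$|S-\overline{\mathcal P}_1(B)|\le\zeta_L,\qquad
\alpha_0m(B)+\alpha_j\overline{\mathcal P}_j(B)\le\alpha_1\overline{\mathcal P}_1(B)+2\zeta_L.\tag{15}$$
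If there are no rivals, omit the term indexed by $j$.

**Theorem 1(d).** The rival can arrange $\overline{\mathcal P}_j=\overline{\mathcal P}_1$. For $\alpha_1<\alpha_j$, (15) gives
$$S\le\zeta_L+\frac{2\zeta_L}{\alpha_j-\alpha_1}$$
for every strategy. Letting $L\to\infty$ proves $S^*(\alpha_1)=0$.

**From imitation to critical mass.** Suppose $S^*(\alpha_1)\ge s$, and choose $L$ with $\zeta_L\le\min\{\alpha_1,s/4\}$. Against any one of the responses above, some published strategy has $S\ge3s/4$. Its set $B$ satisfies the hypothesis of Theorem 4 with $\ell=\log(2/s)$.

Put $K=-\log\overline{\mathcal P}_j(B)$, with $K=\infty$ if there is no rival. By (15), $\alpha_0e^{-H}+\alpha_je^{-K}\le3\alpha_1$. Since $\alpha_0+\alpha_1$ and $\alpha_j$ are fixed positive constants,
$$\log(1/\alpha_1)\le\min\{H,K\}+O(1).\tag{16}$$
The $O(1)$ term is independent of $\alpha_1$, the strategy, $L$ and $d$.

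**Theorem 1(a) and Theorem 2.** Combine (16) with Theorem 4.

- The bound on $H$ in part (a) gives $\theta_+\le\frac12$, completing Theorem 1(a).
- For Theorem 2(a), let the least noisy rival copy the strategy and apply part (c).
- For Theorem 2(b), let the specified rival produce $Z_{\beta,1}$ and apply part (a).

**Theorem 1(b).** Let a rival with parameters $(\beta,r)$ violate (1). If $r\le1$, it produces $Z_{\lambda,1}$ with $\lambda=\min\{\beta,1\}>0$. Theorem 4(a) and (16) give $\theta_+\le(1-\lambda)^2/2<\frac12$.

If $r>1$, then $\beta>(\sqrt r-1)^2/2$. Let the rival produce $Z_{\lambda,r}$ with $\lambda=\min\{\beta,(1+r)/2\}$. Then
$$0\le\kappa:=\frac{(1+r)/2-\lambda}{\sqrt r}<1.$$
Choose $\gamma>0$ so small that $(\kappa+C_r\sqrt{2\gamma})^2\le1-2\gamma$, where $C_r$ is the constant of Theorem 4(b).

If $H>(\frac12-\gamma)\mu^2$, then $\Delta\le2\gamma\mu^2$ for large $\mu$, and Theorem 4(b) gives $K\le(\frac12-\gamma)\mu^2$. In either case, $\min\{H,K\}\le(\frac12-\gamma)\mu^2$. By (16), $\theta_+\le\frac12-\gamma$. ∎
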